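\documentclass[aps,onecolumn,a4paper,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Rate Region of Generic Classical-Quantum Sources \protect\\ or: Decoding with the Wrong Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khanian and Winter determined the rate region for distributed compression of a
finite-dimensional, memoryless classical-quantum source in the generic case,
where some classical letter of positive probability comes with a quantum state of
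full rank. The region is the same whether or not the quantum encoder shares
entanglement with the decoder. We give a short proof of their theorem. The direct
part uses the same two coding theorems as theirs. For the converse, we run the
code with one classical letter replaced by the full-rank letter, and observe that
it then acts almost as the identity channel at that position. The chain rule and
Fano's inequality turn this into all three bounds at once. The argument needs no
environment systems, decoupling estimates or auxiliary optimization, and it uses
continuity of the entropy only for a single copy of the source. A brief
additional calculation recovers their entanglement-assisted outer bound for
arbitrary sources.
\end{abstract}


\maketitle

\section{Source, codes and earlier work}
\label{sec:model}

Two correlated classical sources can be compressed separately at the same total
rate as if they were compressed together. This is the theorem of Slepian and
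Wolf~\cite{SW}. Its analogue for a classical source $X$ correlated with a
quantum source $B$ was taken up by Winter~\cite{Wthesis}, and Devetak and
Winter~\cite{DW} found one corner of the rate region. Khanian and
Winter~\cite{KW} then proved that for generic sources the whole region is given by
\begin{equation}
\label{eq:region}
\begin{split}
  R_X      &\geq S(X|B),\\
  R_B      &\geq \tfrac12\bigl(S(B)+S(B|X)\bigr),\\
  R_X+2R_B &\geq S(B)+S(XB).
\end{split}
\end{equation}
At the second corner, the rate sum exceeds $S(XB)$ by $\frac12 I(X:B)$, which they
call the price of ignorance. Our purpose is a simpler proof of this result
(Theorem~\ref{thm:region} below, Theorem~14 in~\cite{KW}).

The difficulty is in the converse. In~\cite{KW} it begins with a decoupling
estimate for the environments of the encoders and the decoder. The information
about $X$ that leaks to an environment is then bounded by a function $I_\delta$,
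a supremum over channels of unbounded output dimension, which is shown to be
concave and additive. Next, the Pinsker and Alicki--Fannes inequalities and
Uhlmann's theorem give $I_\delta\to0$ for generic sources. Finally, the last two
bounds in Eq.~\eqref{eq:region} are derived by separate chains of entropy
inequalities. We work with the information that reaches the decoder, and need
none of these steps.

Two of our ingredients are borrowed. The single-letterization in
Lemma~\ref{lemma:chain} is the usual one from rate-distortion
theory~\cite{WZ,DHW}. It appears with quantum side information in a later paper
of Khanian and Winter~\cite[Eq.~(9)]{KWrd}, where it is followed, for pure
sources, by data processing and continuity, as it is here. That paper also
evaluates the rate for ensembles that are irreducible, or that have a member of
full rank on the joint system of encoder and decoder. These conditions fail when
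the decoder holds a nontrivial label $x$, and the side information is not
compressed there. The second ingredient, Lemma~\ref{lemma:test}, is the familiar
fact that a channel is determined by its action on one state of full Schmidt
rank~\cite{Choi,DL}. It is used in the proof of~\cite[Thm.~11]{KW} to show that
the Uhlmann isometry belonging to the full-rank letter serves for the other
letters too. Our contribution is to apply this idea to the code's own decoder,
acting on a purification of the whole source, and to keep one term of the chain
rule that links the rates of the two encoders.

\bigskip
\textbf{Notation.}
All systems have finite dimension, written $|A|$, and logarithms are binary.
We put $\phi=\proj{\phi}$, and omit identity maps on systems that an operation
does not touch. The symbols $S$ and $I$ denote von Neumann entropy and mutual
information, possibly conditional. We write $X_{\neq i}$ for all of
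$X_1,\ldots,X_n$ except $X_i$.

\bigskip
\textbf{Source.}
With probability $p(x)>0$, Alice receives the letter $x$ of a finite alphabet,
and Bob receives the part $B$ of a pure state $\ket{\psi_x}^{BR}$, whose marginal
on $B$ is $\rho_x$. The reference $R$ is inaccessible. Successive emissions are
independent, and $p(x^n)$, $\psi_{x^n}$, $\rho_{x^n}$ denote the corresponding
products. The source and its purification are
\[
  \omega^{XBR}=\sum_x p(x)\proj{x}^X\otimes\psi_x^{BR},
  \qquad
  \ket{\Omega}^{XBQ}=\sum_x\sqrt{p(x)}\,\ket{x}^X\ket{x}^{X'}\ket{\psi_x}^{BR},
\]
where $Q=X'R$. Entropic quantities of $X$ and $B$ alone, written without a
subscript, always refer to $\omega$. Since $\Omega$ is pure,
\begin{equation}
\label{eq:value}
  I(Q:B|X)_\Omega=I(Q:B)_\Omega=S(B)+S(XB)-S(X)=S(B)+S(B|X).
\end{equation}
As in~\cite[Sec.~II\,C]{KW}, the source is \emph{generic} if there is a letter,
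which we call $0$, such that $\rho_0$ has full rank on $B$. This excludes only a
set of sources of measure zero.

\medskip
\textbf{Entanglement-assisted and unassisted codes.}
In a code of block length $n$, Bob and the decoder, Debbie, start with a shared
state $\Phi^{B_0D_0}$, independent of the source. The code is \emph{unassisted}
if $B_0$ and $D_0$ are trivial. Alice encodes $x^n$ as a quantum state
$\alpha_{x^n}$ on $C_X$, Bob applies a channel $\cE:B^nB_0\to C_B$, and Debbie
applies a channel $\cD:C_XC_BD_0\to\hat X^n\hat B^n$. Given $x^n$, the output on
$\hat X^n\hat B^nR^n$ is
$\xi_{x^n}=\cD\bigl(\alpha_{x^n}\otimes\cE(\psi_{x^n}\otimes\Phi)\bigr)$.
The \emph{error} $\epsilon$ is defined by
\begin{equation}
\label{eq:error}
  1-\epsilon=\sum_{x^n}p(x^n)f(x^n),\qquad
  f(x^n)=\Tr\bigl[\xi_{x^n}\,(\proj{x^n}\otimes\psi_{x^n})\bigr].
\end{equation}
A pair $(R_X,R_B)$ is \emph{achievable} if there are codes for all $n$ with
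$\epsilon\to0$, $\frac1n\log|C_X|\to R_X$ and $\frac1n\log|C_B|\to R_B$.

The criterion in~\cite{KW} is that $\overline F=\sum_{x^n}p(x^n)\sqrt{f(x^n)}$
tends to $1$. This is equivalent to ours, because
$1-\epsilon\leq\overline F\leq\sqrt{1-\epsilon}$. Their assisted codes use a
maximally entangled $\Phi$ and may also return entanglement. Discarding the
returned entanglement cannot lower the fidelity, so our converse covers those codes.

\medskip
Genericity enters the proof only through the following lemma.

\begin{lemma}[One test state suffices]
\label{lemma:test}
For a generic source there is a constant $c$ such that every channel
$\cN:B\to B$ satisfies
\[
  \|\cN(\Omega)-\Omega\|_1\leq c\,\|\cN(\psi_0)-\psi_0\|_1 .
\]
\end{lemma}

\begin{proof}
In the Schmidt decomposition
$\ket{\psi_0}=\sum_k\sqrt{\lambda_k}\ket{k}^B\ket{r_k}^R$, with all
$\lambda_k>0$, the vectors $\ket k$ form a basis of $B$. Expand
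$\ket\Omega=\sum_k\ket{k}^B\ket{v_k}^{XQ}$ and put
$G=\sum_k\lambda_k^{-1/2}\ket{v_k}\!\bra{r_k}$, so that
$\ket\Omega=G\ket{\psi_0}$. As $G$ and $\cN$ act on different systems,
$\cN(\Omega)-\Omega=G\bigl(\cN(\psi_0)-\psi_0\bigr)G^\dagger$.
Take $c=\|G\|_\infty^2$.
\end{proof}

In Sec.~\ref{sec:side} we bound Bob's rate, and solve the generic problem with
$X^n$ available to Debbie. In Sec.~\ref{sec:full} we add Fano's inequality for
Alice and obtain the full region; Subsec.~\ref{sec:general}, which is not needed
for the main theorem, treats arbitrary sources. Sec.~\ref{sec:discussion}
contains closing comments. The textbook inequalities and the two coding theorems
that we use are stated in the Appendix.

\section{Compressing the quantum part with classical side information}
\label{sec:side}

A \emph{side information code} is one in which Alice sends $x^n$ uncompressed.
The converse below makes no assumption on Alice's encoding, so that it can be
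used again for the full region.

\subsection{Converse bound}

Fix an entanglement-assisted code of block length $n$ and error $\epsilon$. Let
$M=C_BD_0$ be all that Debbie holds apart from Alice's message, and let
$M_i=MX_{\neq i}$. We apply Bob's encoder to the purified source, obtaining
\[
  \sigma^{X^nQ^nM}=\cE\bigl(\Omega^{\otimes n}\otimes\Phi\bigr),
  \qquad\text{and define}\qquad
  t_n=\tfrac1n I(X^n:M)_\sigma .
\]

\begin{lemma}
\label{lemma:chain}
For any source and any code, there is a position $i$ such that
\[
  \tfrac2n\log|C_B|\geq t_n+I(Q_i:M_i|X_i)_\sigma .
\]
\end{lemma}

\begin{proof}
With respect to $\sigma$,
\begin{align*}
  2\log|C_B| &\geq I(X^nQ^n:C_B|D_0)\\
   &= I(X^nQ^n:M)\\
   &= I(X^n:M)+S(Q^n|X^n)-S(Q^n|X^nM)\\
   &\geq I(X^n:M)+\sum_{i=1}^n\bigl[S(Q_i|X_i)-S(Q_i|X^nM)\bigr].
\end{align*}
The first line is the dimension bound. The second holds because $D_0$ is
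independent of $X^nQ^n$, and the third is the chain rule. The fourth uses the
independence of the pairs $X_iQ_i$ and subadditivity of the conditional entropy.
The $i$-th summand equals $I(Q_i:M_i|X_i)$; choose the smallest one.
\end{proof}

To describe what the code does at position $i$, we define two channels.
\begin{itemize}
\item $\cT_i:B\to M_i$ places its input in $B_i$. For each $j\neq i$, it draws
$x_j$ independently from $p$, records it in $X_j$ and prepares $\rho_{x_j}$ in
$B_j$. It then prepares $\Phi$ and applies $\cE$.
\item $\cD_{i,x}:M_i\to B$, for a fixed letter $x$, reads $X_{\neq i}$ and
completes it to a word $x^n$ by setting $x_i=x$. It then prepares $\alpha_{x^n}$,
applies $\cD$ and keeps only $\hat B_i$.
\end{itemize}
Tracing out $Q_j$ from the $j$-th copy of $\Omega$ leaves
$\sum_xp(x)\proj x\otimes\rho_x$. Hence
\begin{equation}
\label{eq:marginal}
  \sigma^{X_iQ_iM_i}=\cT_i(\Omega).
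\end{equation}
Put $\cN_{i,x}=\cD_{i,x}\circ\cT_i$. By construction, $\cN_{i,x}(\psi_x)$ is the
output of the code on $\hat B_iR_i$, averaged over the words with $x_i=x$. The
projector $\proj{x^n}\otimes\psi_{x^n}$ in Eq.~\eqref{eq:error} is dominated by
the projector $\psi_{x_i}$ on $\hat B_iR_i$, so
$\sum_xp(x)\bra{\psi_x}\cN_{i,x}(\psi_x)\ket{\psi_x}\geq1-\epsilon$.
Each overlap is therefore at least $1-\epsilon/p(x)$, and for all $i$ and $x$,
\begin{equation}
\label{eq:letter}
  \|\cN_{i,x}(\psi_x)-\psi_x\|_1\leq2\sqrt{\epsilon/p(x)} .
\end{equation}

\begin{theorem}
\label{thm:bob}
For a generic source, every sequence of entanglement-assisted codes with
$\epsilon\to0$ satisfies
\[
  \tfrac2n\log|C_B|\geq t_n+S(B)+S(B|X)-o(1).
\]
\end{theorem}

\begin{proof}
Take $i$ from Lemma~\ref{lemma:chain} and let $\cN=\cN_{i,0}$. That is, we decode
as if the $i$-th letter were $0$, whatever it really is. The channel $\cD_{i,0}$
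acts on $M_i$ alone, so Eq.~\eqref{eq:marginal} and data processing give
\[
  I(Q_i:M_i|X_i)_\sigma\geq I(Q:B|X)_{\cN(\Omega)} .
\]
By Lemma~\ref{lemma:test} and Eq.~\eqref{eq:letter},
$\|\cN(\Omega)-\Omega\|_1\leq2c\sqrt{\epsilon/p(0)}\to0$. These are states on the
fixed finite-dimensional system $XBQ$, where the entropy is continuous. The right
hand side thus converges to $I(Q:B|X)_\Omega$, which is $S(B)+S(B|X)$ by
Eq.~\eqref{eq:value}.
\end{proof}

\begin{remark}
It matters that the letter is fixed. Reading $X_i$ in order to decode would
destroy its coherence with $X_i'$, and the same argument would only give
$I(R:B|X)_\omega=2S(B|X)$ in place of $S(B)+S(B|X)$. The difference is $I(X:B)$,
twice the price of ignorance.
\end{remark}

\subsection{Optimal rate for generic sources}

We can now recover Theorems~6 and~11 of~\cite{KW}, using the same protocol.

\begin{theorem}
\label{thm:side}
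For any source, there are unassisted side information codes that achieve
$R_B=\frac12\bigl(S(B)+S(B|X)\bigr)$ and distill $\frac12I(X:B)$ ebits per copy.
For a generic source, no smaller $R_B$ is achievable, even with entanglement
assistance.
\end{theorem}

\begin{proof}
Apply coherent state merging (Theorem~\ref{thm:fqsw}) to $\Omega$, with Debbie
holding $X^n$. By Eq.~\eqref{eq:value}, its rates are as stated. A measurement of
${X'}^n$ in the standard basis commutes with the protocol. It turns
$\Omega^{\otimes n}$, both as input and as target, into the actual source together
with a record of $x^n$. The measurement does not increase the trace distance, so
$\epsilon\to0$. The lower bound is Theorem~\ref{thm:bob} with $t_n\geq0$.
\end{proof}

\section{The full rate region}
\label{sec:full}

The quantity $t_n$ measures what Debbie learns about $X^n$ from Bob.
Theorem~\ref{thm:bob} adds it to Bob's cost, and we show next that it is the most
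Alice can save.

\subsection{Converse bound for the classical part}

\begin{lemma}
\label{lemma:alice}
For any source and any entanglement-assisted code with error $\epsilon$, we have
$0\leq t_n\leq I(X:B)$ and
\[
  \tfrac1n\log|C_X|\geq S(X)-t_n-\epsilon\log|X|-\tfrac1n .
\]
\end{lemma}

\begin{proof}
By data processing, $nt_n\leq I(X^n:B^nB_0D_0)=nI(X:B)$. With $Q^n$ traced out,
$X^n$ is classical in $\sigma$, and we may append Alice's message. Given $x^n$,
it is in a product state with $M$. Hence $S(C_X|MX^n)\geq0$, and so
$I(X^n:C_X|M)\leq\log|C_X|$. Measuring $\hat X^n$ returns $x^n$ with probability
at least $1-\epsilon$. The chain rule, data processing and Fano's inequality now give
\[
  \log|C_X|+nt_n\geq I(X^n:C_XM)\geq I(X^n:\hat X^n)
                 \geq nS(X)-n\epsilon\log|X|-1 . \qedhere
\]
\end{proof}

\subsection{Rate region for generic sources}

\begin{theorem}[Khanian and Winter~\cite{KW}]
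\label{thm:region}
For a generic source, in both the unassisted and the entanglement-assisted model,
$(R_X,R_B)$ is achievable if and only if it satisfies Eq.~\eqref{eq:region}.
In particular, the whole region is attained without prior entanglement.
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:region} holds if and only if there is a $t\in[0,I(X:B)]$ with
\begin{equation}
\label{eq:t}
  R_X\geq S(X)-t,\qquad 2R_B\geq S(B)+S(B|X)+t .
\end{equation}
Indeed, given such a $t$, the three bounds follow from $t\leq I(X:B)$, from
$t\geq0$, and by adding the two inequalities, respectively. In the other
direction, take $t=\max\{0,S(X)-R_X\}$.

\medskip\noindent\emph{Converse.}
Given entanglement-assisted codes achieving $(R_X,R_B)$, let $t$ be a limit point
of $t_n$. Lemma~\ref{lemma:alice} and Theorem~\ref{thm:bob} give
$t\in[0,I(X:B)]$ and Eq.~\eqref{eq:t}.

\medskip\noindent\emph{Achievability.}
As in~\cite{KW}, we attain equality in Eq.~\eqref{eq:t} at the two extreme values
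of $t$, with unassisted codes.

For $t=0$, Alice compresses $x^n$ at the Shannon rate $S(X)$. Debbie uses her
estimate of $x^n$ in the code of Theorem~\ref{thm:side}. This increases the error
by at most the probability of a wrong estimate, which tends to $0$.

For $t=I(X:B)$, the rates are $(S(X|B),S(B))$. Bob uses Schumacher compression,
which preserves $\Omega^{\otimes n}$ up to a vanishing trace distance. At a cost
of $o(1)$ in the error, we may thus suppose that Debbie holds $B^n$ itself. Alice
sends $m=g(x^n)$ from the Devetak--Winter code (Theorem~\ref{thm:dw}), and Debbie
applies the channel with Kraus operators
$\ket{y^n}^{\hat X^n}\otimes(\Lambda^m_{y^n})^{1/2}$. Writing
$\Lambda=\Lambda^{g(x^n)}_{x^n}$ and using $\sqrt\Lambda\geq\Lambda$, we get
\[
  f(x^n)=\bigl(\Tr\rho_{x^n}\sqrt\Lambda\bigr)^2
        \geq\bigl(\Tr\rho_{x^n}\Lambda\bigr)^2\geq2\Tr\rho_{x^n}\Lambda-1,
\]
and the average of the right hand side tends to $1$.

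Using the second code on a fraction $s$ of the block and the first code on the
rest gives $t=sI(X:B)$, and the errors at most add. Larger rates are obtained by
padding the messages.
\end{proof}

\subsection{Outer bound for arbitrary sources}
\label{sec:general}

For non-generic sources, the outer bound of~\cite{KW} is expressed through
\[
  I_\delta=\sup\bigl\{I(X:W):I(R:W|X)\leq\delta\bigr\},
  \qquad \widetilde I_0=\inf_{\delta>0}I_\delta ,
\]
where the supremum runs over all channels $B\to W$ applied to $\omega$. The
entanglement-assisted part of their Theorem~13 also follows from
Lemmas~\ref{lemma:chain} and~\ref{lemma:alice}, without concavity or additivity
of $I_\delta$.

\begin{theorem}
\label{thm:general}
For any source, every pair achievable with entanglement assistance satisfies
\[
  R_X\geq S(X|B),\qquad
  2R_B\geq S(B)+S(B|X)-\widetilde I_0,\qquad
  R_X+2R_B\geq S(B)+S(XB)-\widetilde I_0 .
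\]
\end{theorem}

\begin{proof}
Take $i$ from Lemma~\ref{lemma:chain}, dilate $\cT_i$ to an isometry $B\to M_iW$,
and apply it to $\Omega$. The resulting state on $XQM_iW$ is pure. After $X'$ is
traced out, $X$ is classical and $M_iWR$ is pure for each $x$. Therefore
\begin{align*}
  I(Q:M_i|X)&=S(QX)+S(M_i|X)-S(QXM_i)\\
            &=S(B)+S(WR|X)-S(W)\\
            &=S(B)+S(B|X)-I(X:W)-\delta_n ,
\end{align*}
where $\delta_n=I(R:W|X)$. Purity for each $x$, and data processing under
$\cD_{i,x}$, give
\[
  \delta_n=2S(B|X)-I(R:M_i|X)
   \leq\sum_xp(x)\bigl[I(R:B)_{\psi_x}-I(R:B)_{\cN_{i,x}(\psi_x)}\bigr],
\]
which tends to $0$ by Eq.~\eqref{eq:letter}. Thus for each $\delta>0$ we
eventually have $I(X:W)\leq I_\delta$, and so $I(X:W)\leq\widetilde I_0+o(1)$.
By Eq.~\eqref{eq:marginal} and Lemma~\ref{lemma:chain}, the bound of
Theorem~\ref{thm:bob} holds with $\widetilde I_0$ subtracted on the right.
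Combine it with Lemma~\ref{lemma:alice} as before.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

The proof explains why generic sources behave so rigidly. A good code has to
work at the positions where the full-rank letter occurs, and Bob does not know
which positions these are. He therefore has to transmit each $B_i$ well enough
for it to be recovered coherently without the $i$-th letter, and this forces the
rate of coherent state merging. The slope of the boundary is explained by
Eq.~\eqref{eq:t}: each bit about $X^n$ that Debbie learns from Bob saves Alice at
most one bit, and costs Bob at least half a qubit.

The questions raised in~\cite{KW} about non-generic sources are not settled here;
in particular, we do not know whether $I_0=\widetilde I_0$. Our argument also
requires the error to vanish. Strong converses have recently been obtained for
blind compression of ensembles~\cite{Kblind} and for state redistribution with an
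encoder who knows the label~\cite{Kvisible}. It would be interesting to know
whether replacing letters can lead to one for the region~\eqref{eq:region}.

\appendix

\section{Standard facts and coding theorems}

The converse uses the following textbook facts~\cite{Wilde}, besides the chain
rule and the continuity of the entropy in fixed dimension.
\begin{itemize}
\item Strong subadditivity, in two forms: $I(A:B|C)$ does not increase under a
channel on $B$ (data processing), and $S(A_1\ldots A_n|C)\leq\sum_iS(A_i|C)$.
\item The dimension bound $|S(B|C)|\leq\log|B|$, which implies
$I(A:B|C)\leq2\log|B|$.
\item Fano's inequality: if $Y$ takes $N$ values and
$\Pr\{\hat Y\neq Y\}\leq\epsilon$, then $S(Y|\hat Y)\leq1+\epsilon\log N$.
\item The norm inequalities $\|\tau-\phi\|_1\leq2\sqrt{1-\bra\phi\tau\ket\phi}$
for a state $\tau$ and a pure state $\phi$, and
$\|G\Delta G^\dagger\|_1\leq\|G\|_\infty^2\|\Delta\|_1$.
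\end{itemize}

The next two results are used only for achievability.

\begin{theorem}[Coherent state merging~\cite{ADHW}]
\label{thm:fqsw}
For every pure state $\phi^{BYQ}$ there are encoding channels $B^n\to CB_0'$ and
decoding channels $CY^n\to B^nY^nD_0'$ that map $\phi^{\otimes n}$ to within
vanishing trace distance of $\phi^{\otimes n}\otimes\Phi_L^{B_0'D_0'}$. Here
$\Phi_L$ is maximally entangled of Schmidt rank $L$, and
\[
  \tfrac1n\log|C|\to\tfrac12I(B:Q)_\phi,\qquad
  \tfrac1n\log L\to\tfrac12I(B:Y)_\phi .
\]
\end{theorem}

For trivial $Y$, this is Schumacher compression~\cite{Schumacher} at rate $S(B)_\phi$.

\begin{theorem}[Devetak and Winter~\cite{DW}]
\label{thm:dw}
For every state $\sum_xp(x)\proj x^X\otimes\rho_x^B$ there are functions $g$ from
words $x^n$ to $\{1,\ldots,N_n\}$, and for each value $m$ a POVM
$(\Lambda^m_{y^n})_{y^n}$ on $B^n$, such that
\[
  \tfrac1n\log N_n\to S(X|B),\qquad
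  \sum_{x^n}p(x^n)\Tr\rho_{x^n}\Lambda^{g(x^n)}_{x^n}\to1 .
\]
\end{theorem}

For trivial $B$, this is Shannon compression at rate $S(X)$.

\end{document}
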